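# Inverting random functions with an unknown rate matrix: how sequence length must grow with the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steel and Székely showed that order $f^{-2}$ sites are needed to reconstruct a four-leaf tree with a short interior edge of length $f$ in the two-state model. We study what changes when sites evolve by an unknown reversible Markov chain on $r$ states. We assume that the leaf edges have fixed, distinct lengths, that all exit rates are close to 1, and that the stationary distribution is close to uniform. The trees then remain at variational distance $\Omega(f)$ for all $r$, and yet every method needs a number of sites that grows with $r$. If the stationary distribution is known to be uniform, this number is $\Theta(f^{-2}+\sqrt r/f)$ for small $f$. If it is known only up to a fixed relative error, and the leaf edge lengths have rational ratios, the growth is almost linear: the exponent of $r$ is below 1 for each $f$ and tends to 1 as $f\to0$. We determine its distance from 1 up to a factor $O(\log\log(1/f))$.

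## 1 Review of parametric random functions

This paper examines how far the bounds of Steel and Székely [13] can be improved. We first recall what we need from their framework.

Let $A$ and $U$ be finite sets, and attach a set $\Theta(a)$ of nuisance parameters to each $a\in A$. A *parametric random function* provides a $U$-valued random variable $\xi_{(a,\theta)}$ for each $a\in A$ and $\theta\in\Theta(a)$. To invert it from $k$ trials is to find a possibly randomized map $\Gamma:U^k\to A$ that is likely to return $a$ from $k$ independent copies of $\xi_{(a,\theta)}$, whatever $\theta$ may be.

Three results of [13] are relevant; we follow the numbering of its preprint version. Without nuisance parameters, maximum likelihood estimation (MLE) succeeds with a number of trials determined by $|A|$ and the distances between the distributions (Theorem 2 there). In the two-state model on four leaves, every method needs $\Omega(f^{-2})$ trials (Theorem 3). With nuisance parameters, MLE still succeeds if the true distribution is at positive distance from those belonging to other elements of $A$, but the bound deteriorates as $U$ grows (Theorem 4). Abstract examples in [13, Section 5] and [14, Section 3.1] show that some such deterioration is unavoidable for MLE.

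As an application, Remark 3 after Theorem 4 of [13] offers a reversible Markov process with an unknown rate matrix. It contrasts this with an unknown distribution of rates across sites, which can make the tree unidentifiable [15]. Our aim is to show that in this very model, even without rate variation, *no* method can avoid a dependence on the size of $U$, and to measure that dependence.

Let $A$ consist of the trees $T_1=12|34$, $T_2=13|24$ and $T_3=14|23$. The edge at leaf $i$ has a fixed length $t_i>0$, and the interior edge has length $f\in(0,1]$. Contracting the interior edge gives the star $T_0$. We write $s_{ij}$ for the length of the path between leaves $i$ and $j$, and $L=t_1+t_2+t_3+t_4$.

A *chain* on $[r]=\{1,\dots,r\}$, $r\ge2$, is a pair $\theta=(Q,\pi)$ consisting of a rate matrix and a positive probability vector with $\pi_xQ_{xy}=\pi_yQ_{yx}$. Put $P_s=e^{sQ}$. A *site* $u\in U=[r]^4$ is generated by drawing the state of one vertex from $\pi$, applying $P_s$ along each edge of length $s$, and recording the states of the leaves. Sites are independent.

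Fix $\eta\in(0,1/2]$. Let $\mathcal R_r$ be the set of irreducible chains with
$$|Q_{xx}+1|<\eta\quad\text{and}\quad |r\pi_x-1|<\eta\qquad\text{for all }x\in[r].$$
So no state is rare, fast or slow, and the length of an edge is comparable to its expected number of substitutions. Let $\mathcal S_r\subset\mathcal R_r$ consist of the chains with $\pi$ uniform. For a class $\mathcal C$ of chains, let $K(\mathcal C,f)$ be the least $k$ such that some $\Gamma$ returns $T$ from $k$ sites with probability at least $2/3$, for all $T\in A$ and $\theta\in\mathcal C$. The method $\Gamma$ may use the values of $t_1,\dots,t_4$ and $f$.

For a known chain, $O(f^{-2})$ sites suffice for every $r$, by Lemma 1 below and [13, Theorem 2]. For distinct $t_i$ and small $f$ we prove (Theorem 1) that
$$K(\mathcal S_r,f)=\Theta\big(f^{-2}+\sqrt r/f\big).$$
If the $t_i$ also have rational ratios, then for each $\epsilon>0$ and each sufficiently small fixed $f$ we have $K(\mathcal R_r,f)=\Omega(r^{1-\epsilon})$ (Theorem 3). On the other hand, $K(\mathcal R_r,f)=o(r)$ for every fixed $f$ (Theorem 2). Thus about $r^2/2$ unknown substitution rates cost $\sqrt r$ sites, while a slight uncertainty in the $r$ stationary frequencies raises the cost to almost $r$.

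Extensions of the $f^{-2}$ bound by Fischer and Steel [6] and by Martyn and Steel [9] account for long edges, with the substitution process held fixed. In the infinite-state random cluster model, order $1/f$ sites suffice [11], so there a large state space helps. For unknown transition matrices, the log-determinant approach of [5] and the spectral quartet test of [1] need nonsingular empirical $r\times r$ matrices, and hence at least $r$ sites. We know of no earlier lower bound for this model that grows with $r$, and of no earlier upper bound that is sublinear in $r$.

Several ideas come from elsewhere. That a mixture on one tree can mimic another tree was shown in [15, 10], and the duality between such mixtures and linear tests in [16]. Collision statistics, block constructions, moment matching and polynomial estimators are standard for large alphabets [2, 12, 17, 18]. Exponents that approach 1 as the required accuracy increases also occur in spectrum estimation [7]. The main new step is Lemma 6, which makes two trees mimic each other on $J$ sites *sharing* a reversible chain, with the same edge lengths on both trees. It rests on a quantitative version, for reversible chains, of the linear independence of graph homomorphism functions (see [8] for the classical form).

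Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $t_1,\dots,t_4$ unless we say otherwise.

## 2 Distances between site distributions

As in [13], we use the variational distance $d(p,q)=\sum_u|p_u-q_u|$ and the Hellinger distance, given by $d_H^2(p,q)=\sum_u(\sqrt{p_u}-\sqrt{q_u})^2$. They satisfy $d\le2d_H$. Moreover, $d_H^2$ is at most 2, is jointly convex, is subadditive over independent coordinates, and does not increase on passing to marginals.

For $\theta\in\mathcal R_r$, a substitution occurs on the interior edge with probability at most $2f$. Hence sites $u$ from $(T,\theta)$ and $u^0$ from $(T_0,\theta)$ can be coupled so that
$$\mathbb P[u\ne u^0]\le 2f.\tag{1}$$

For a site $u$ and a tree $T'=ij|i'j'$, define
$$\Psi(T')=\sum_{x,y}\frac{\mathbb P[u_i=x,\,u_j=y]\;\mathbb P[u_{i'}=x,\,u_{j'}=y]}{\pi_y}.\tag{2}$$
The first lemma shows that the separation hypothesis of [13, Theorem 4] holds uniformly in $r$.

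**Lemma 1** *Let $u$ be generated by $T\in A$ and $\theta\in\mathcal R_r$, and put $\Delta=fe^{-3(L+2)}$. Then $\Psi(T)-\Psi(T')\ge\Delta$ for every $T'\in A\setminus\{T\}$. Moreover, the law of $u$ is at variational distance at least $\Delta/3$ from the law of a site on $T'$, for any chain on $[r]$ and any edge lengths.*

**Proof.** The two probabilities in (2) are $\pi_xP_{s_{ij}}(x,y)$ and $\pi_yP_{s_{i'j'}}(y,x)$. Therefore
$$\Psi(ij|i'j')=\psi(s_{ij}+s_{i'j'}),\qquad\text{where }\ \psi(s)=\sum_x\pi_xP_s(x,x).$$
The argument of $\psi$ is $L$ for the true tree and $L+2f$ for the other two. By the spectral theorem, $\psi$ is the Laplace transform of a probability measure on the spectrum of $-Q$, so it is non-increasing for every chain. For $\theta\in\mathcal R_r$ this measure is supported in $[0,3]$ and has mean $-\sum_x\pi_xQ_{xx}\ge1/2$. Thus $-\psi'(s)\ge e^{-3s}/2$, which proves the first claim.

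Write $\alpha(x,y)$ and $\beta(x,y)$ for the two pair distributions in (2). Then $\Psi$ is the probability that $x=x'$ under the law $\alpha(x,y)\beta(x'\mid y)$. Suppose that another site distribution, at variational distance $\delta$, gives $\tilde\alpha,\tilde\beta,\tilde\pi$. The distance between the two laws of $(x,x',y)$ is at most
$$d(\alpha,\tilde\alpha)+d(\pi,\tilde\pi)+d(\beta,\tilde\beta)\le3\delta.$$
So each value of $\Psi$ changes by at most $3\delta/2$. If the second distribution comes from $T'$, it has $\Psi(T)-\Psi(T')\le0$. Hence $3\delta\ge\Delta$. ∎

Our lower bounds assemble a large chain from small random ones. For a finitely supported probability measure $w$ on $\mathcal R_b$, let $\Pi_j(T,w)$ be the law of $j$ sites obtained by drawing *one* chain $\theta$ from $w$ and generating all $j$ sites from $(T,\theta)$. The *Jukes–Cantor chain* on $[b]$ has uniform $\pi$ and all off-diagonal rates equal to $1/(b-1)$.

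**Lemma 2** *Let $w_1,w_2$ be finitely supported probability measures on $\mathcal R_b$, and put*
$$D_j=d_H^2\big(\Pi_j(T_1,w_1),\Pi_j(T_2,w_2)\big).$$
*Let $r=nb+b'$, where $n\ge0$ and either $b'=0$ or $b'\ge2$. Let $D'$ be the squared Hellinger distance between single sites on $T_1$ and $T_2$ for the Jukes–Cantor chain on $[b']$, with $D'=0$ if $b'=0$. Then $k=K(\mathcal R_r,f)$ satisfies*
$$\frac rb\,\mathbb E\,D_{\mathrm{Bin}(k,b/r)}+\frac{kb'}r\,D'\ \ge\ \frac19.\tag{3}$$
*If $w_1,w_2$ are supported on $\mathcal S_b$, then $k=K(\mathcal S_r,f)$ also satisfies (3).*

**Proof.** Divide $[r]$ into $n$ blocks of size $b$ and a remainder of size $b'$. When the tree is $T_i$, place independent chains drawn from $w_i$ on the blocks, and the Jukes–Cantor chain on the remainder. Give each part stationary mass proportional to its size.

The resulting chain $(Q,\pi)$ is reducible in general. However, $\big(Q+\varepsilon(\mathbf 1\pi^{\mathsf T}-I),\pi\big)$ belongs to $\mathcal R_r$ (respectively $\mathcal S_r$) for small $\varepsilon>0$. By continuity, a method that succeeds with probability at least $2/3$ on the class does so on $(Q,\pi)$ too. The two laws of the $k$ sites, averaged over the random chains, therefore have $d\ge2/3$, and so $d_H^2\ge1/9$.

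Each site lies within one part, and the law of that part depends on neither the tree nor the chains. Condition on the parts of all $k$ sites. The data in different parts are then independent, and a block that receives $j$ sites has law $\Pi_j(T_i,w_i)$. By subadditivity and convexity, $d_H^2$ is at most the left side of (3). ∎

## 3 Reconstruction when the stationary distribution is known

We estimate $\Psi(ij|i'j')$ by counting coincidences between different sites. Take two batches of $m$ sites each. For a weight function $g:[r]\to\mathbb R$, put
$$Z(g)=\frac1{m^2}\sum_{u}\sum_{u'}\mathbf 1[u_i=u'_{i'},\ u_j=u'_{j'}]\;g(u_j),$$
where $u$ runs over the first batch and $u'$ over the second. Set
$$B_y=\sum_xP_{s_{ij}}(y,x)P_{s_{i'j'}}(y,x)\in[0,1],$$
so that $\Psi(ij|i'j')=\sum_y\pi_yB_y$.

**Lemma 3** *With $\gamma_y=\pi_yg(y)$, we have*
$$\mathbb EZ(g)=\sum_y\pi_yB_y\gamma_y,\qquad \operatorname{Var}Z(g)\le\frac2m\sum_y\pi_y\gamma_y^2+\frac1{m^2}\sum_y\gamma_y^2.$$

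**Proof.** One summand has mean $\sum_y\pi_y^2B_yg(y)$ and second moment $\sum_yB_y\gamma_y^2$. Its conditional mean given $u$ is $\gamma_{u_j}P_{s_{i'j'}}(u_j,u_i)$, whose second moment is at most $\sum_y\pi_y\gamma_y^2$. The same bound holds given $u'$. Summands with no site in common are independent, and adding the remaining covariances gives the result. ∎

Suppose that we estimate the three values of $\Psi$, each with mean squared error at most $\Delta^2/120$. By Markov's inequality, all three errors are below $\Delta/2$ with probability at least $9/10$. By Lemma 1, the largest estimate then belongs to the true tree. We use this selection rule in both upper bounds.

**Theorem 1** *Assume that $t_1,\dots,t_4$ are distinct. There are $c,C,f_0>0$, depending only on these lengths and on $\eta$, such that for all $r\ge2$ and $0<f\le f_0$,*
$$c\Big(\frac1{f^2}+\frac{\sqrt r}f\Big)\le K(\mathcal S_r,f)\le C\Big(\frac1{f^2}+\frac{\sqrt r}f\Big).$$

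**Proof.** For the upper bound take $g(y)=1/\pi_y$. By Lemma 3, $Z(g)$ is unbiased and has variance at most $2/m+r/m^2$. This is at most $\Delta^2/120$ once $m\ge C(f^{-2}+\sqrt r/f)$.

For the lower bound we apply Lemma 2 twice, with $b=2$ and $b'\in\{0,3\}$. For any fixed chain in $\mathcal S_2$ or $\mathcal S_3$, all patterns have positive probability on $T_0$. By (1), single sites on $T_1$ and $T_2$ then have $d_H^2\le Cf^2$, as in the proof of [13, Theorem 3]. In particular $D'\le Cf^2$. Taking $w_1=w_2$ to be a point mass gives $D_j\le Cjf^2$, and (3) yields $k\ge cf^{-2}$.

Next we choose $w_1,w_2$ so that $D_1=0$. Consider the symmetric chain on $\{-1,1\}$ with exit rate $\lambda$. Products of an odd number of leaf states have mean zero, while
$$\mathbb E\,u_iu_j=e^{-2\lambda s_{ij}},\qquad \mathbb E\,u_1u_2u_3u_4=e^{-2\lambda L}.$$
These moments determine the law of a site.

List the eight numbers $0$, $L$ and $s_{ij}$ ($i<j$). Since the $t_i$ are distinct, two entries can coincide on $T_0$ only if they belong to complementary pairs of leaves. They then coincide on every tree, and we keep only one of them. This leaves a list $s_1(T),\dots,s_q(T)$ in which the $s_\alpha(T_0)$ are distinct and $|s_\alpha(T)-s_\alpha(T_0)|\le f$.

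Fix distinct rates $\lambda_1,\dots,\lambda_q\in(1-\eta,1+\eta)$, and let $E(T)$ be the $q\times q$ matrix with $(\alpha,\beta)$ entry $e^{-2\lambda_\beta s_\alpha(T)}$. A nontrivial combination of $q$ distinct real exponentials has at most $q-1$ real zeros, so $E(T_0)$ is invertible. For small $f$, define
$$w_i=E(T_i)^{-1}E(T_0)\,(1/q,\dots,1/q)^{\mathsf T},\qquad i=1,2.$$
The entries of $w_i$ are $1/q+O(f)$, and the row with exponent 0 shows that they sum to 1. So $w_i$ is a probability measure on our $q$ chains. Since $E(T_1)w_1=E(T_2)w_2$, we have $D_1=0$.

For $j\ge2$, comparing the joint laws of the chain and the $j$ sites gives
$$D_j\le d_H^2(w_1,w_2)+Cjf^2\le Cj(j-1)f^2.$$
Now (3) gives $1/9\le Cf^2(k^2+k)/r$, and so $k\ge c\sqrt r/f$. ∎

**Remarks.**

1. The proof of the upper bound works for any known positive $\pi$, however far from uniform, provided that the exit rates lie in $(1/2,3/2)$.

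2. The hypothesis on the $t_i$ cannot be dropped. If, say, $t_1=t_2$, then $\mathbb P[u_1=u_3]-\mathbb P[u_2=u_3]=\psi(s_{13})-\psi(s_{23})$. This is zero on $T_1$, at least $cf$ on $T_2$, and at most $-cf$ on $T_3$. In that case $K(\mathcal R_r,f)=O(f^{-2})$.

## 4 Reconstruction when the stationary distribution is unknown

### 4.1 A sublinear upper bound

With far fewer than $r$ sites, most states are never seen, and the weights $1/\pi_y$ cannot be estimated accurately one by one. It is enough to estimate them with small bias.

**Theorem 2** *There are $c,C>0$ such that, for all integers $r,J\ge2$ with $\eta^{J-1}\le cf$,*
$$K(\mathcal R_r,f)\le C\big(f^{-2}+Jf^{-2/J}\,r^{1-1/J}\big).$$

**Proof.** Take a third batch whose size is Poisson with mean $m$, and let $\nu_y$ count its sites with $u_1=y$. Put $\rho=m/r$ and $z_y=r\pi_y$. The $\nu_y$ are independent Poisson variables with means $\rho z_y$. The polynomial $\phi(z)=\sum_{i=0}^{J-2}(1-z)^i$ satisfies
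$$|z_y\phi(z_y)-1|\le\eta^{J-1},\qquad|\phi^{(i)}(z_y)|\le2^{i+1}i!.$$

Obtain $\hat\phi_y$ from $\phi$ by replacing each power $z^i$ with $\nu_y(\nu_y-1)\cdots(\nu_y-i+1)/\rho^i$. Comparing coefficients in the identity
$$\mathbb E\big[(1+s/\rho)^{\nu_y}(1+s'/\rho)^{\nu_y}\big]=\exp\big(z_y(s+s'+ss'/\rho)\big)$$
shows that $\mathbb E\hat\phi_y=\phi(z_y)$ and
$$\operatorname{Var}\hat\phi_y=\sum_{i\ge1}\frac{\phi^{(i)}(z_y)^2z_y^i}{i!\,\rho^i}\le4\sum_{i=1}^{J-2}\sigma_i,\qquad\text{where }\sigma_i=i!\,(6/\rho)^i.$$

Use $g(y)=r\hat\phi_y$, so that $\gamma_y=z_y\hat\phi_y$. By Lemma 3, $Z(g)$ has bias at most $\eta^{J-1}$. Condition on the third batch and apply the law of total variance. Since $\sigma_i/\rho\le\sigma_{i+1}$, we get
$$\operatorname{Var}Z(g)\le\frac Cr\Big[\sum_{i=1}^{J-2}\sigma_i+\Big(\frac1\rho+\frac1{\rho^2}\Big)\sum_{i=0}^{J-2}\sigma_i\Big]\le\frac Cr\sum_{i=1}^J\sigma_i.$$
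The sequence $2^i\sigma_i$ is log-convex, so its maximum over $1\le i\le J$ is attained at an endpoint. Hence
$$\operatorname{Var}Z(g)\le\frac Cm+\frac Cr\Big(\frac{12J}\rho\Big)^J.$$

If $m\ge C_1(f^{-2}+Jf^{-2/J}r^{1-1/J})$ with $C_1\ge12$, this is at most $Cf^2/C_1$. For $C_1$ large and $c$ small, the mean squared error is therefore at most $\Delta^2/120$. The third batch exceeds $10m$ sites with probability at most $1/10$, so $12m$ sites suffice. ∎

### 4.2 Coincidences and marked graphs

We now prepare to show that, once $f$ is small, coincidences among a given number of sites cannot reveal the tree. In Sections 4.2 and 4.3 we assume that $t_i=\tau n_i$, where $\tau>0$ and $n_1,\dots,n_4$ are distinct positive integers. Fix an integer $J\ge2$ and put
$$N=J(1+n_1+n_2+n_3+n_4),\qquad b=N(2N+1).$$

A *marked graph* is a finite simple graph $G$ with an integer $h_v\ge0$ at each vertex. We call $v$ *marked* if $h_v>0$. For $\pi\in\mathbb C^b$ and a symmetric matrix $p$, put
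$$X(G;\pi,p)=\sum_{\varphi:V(G)\to[b]}\ \prod_{v}\pi_{\varphi(v)}^{1+h_v}\prod_{vw\in E(G)}p_{\varphi(v)\varphi(w)},$$
with value 1 for the empty graph. For a chain $\theta$ on $[b]$, write $X(G;\theta)$ for the value at $p_{xy}=P_\tau(x,y)/\pi_y$.

The *core* of $G$ is what remains after repeatedly deleting unmarked vertices of degree at most 1; the order of deletion is immaterial. For a chain we have $\sum_x\pi_x=1$ and $p\pi=\mathbf 1$, so these deletions leave $X(G;\theta)$ unchanged. Let $\mathcal H$ be the set of isomorphism classes of marked graphs that equal their cores, have at most $N$ vertices and at most $N$ edges, and satisfy $\sum_vh_v<N$. It contains the empty graph, and $|\mathcal H|\le J^{CJ}$.

Let $\mathcal P$ be a partition of $[J]\times[4]$. Generate $J$ sites from $(T,\theta)$, and let $Y_T(\mathcal P;\theta)$ be the probability that within every part of $\mathcal P$ all entries agree.

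We attach a graph to $\mathcal P$ as follows. For each site take a spider, that is, a centre with four legs of $n_1,\dots,n_4$ edges. The feet of the spiders are indexed by $[J]\times[4]$. For each part of $\mathcal P$, identify its feet into one vertex $v$, and let $h_v$ be the size of the part minus 1. All other vertices are unmarked. The graph is simple, because at most one leg of a spider has length 1. Let $G(\mathcal P)\in\mathcal H$ be its core.

**Lemma 4** *We have $Y_{T_0}(\mathcal P;\theta)=X(G(\mathcal P);\theta)$. For each $T\in A$, the probability $Y_T(\mathcal P;\theta)$ depends on $\mathcal P$ only through the isomorphism class of $G(\mathcal P)$.*

**Proof.** On $T_0$, the probability of an assignment of states to the vertices of one spider is the product of $\pi$ over its vertices and $p$ over its edges. Summing over assignments gives the first claim.

For the second claim, write $Y_T(\mathcal P;\theta)$ as a sum over the states of the marked vertices. Each site contributes, as a factor, the marginal probability of the states at its marked feet. We check that these factors can be read from $G(\mathcal P)$.

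A site with no marked foot contributes 1. A site with one marked foot, at a vertex $v$ in state $x$, contributes $\pi_x$. There are $h_v+1-\deg v$ such sites at $v$, where the degree is taken in the core.

The other sites correspond to the components of the subgraph induced on the unmarked vertices. For a site with three or four marked feet, the centre is the only vertex of its component with degree at least 3 in the core, and the legs are identified by their lengths. A site with two marked feet $i,j$ appears as a path of length $n_i+n_j$, whose ends may coincide. It contributes $\pi_xP_{s_{ij}}(x,y)$, which is symmetric in the end states $x,y$. The length determines $\{i,j\}$ up to a complementary pair with the same sum, and such a pair has the same $s_{ij}$ on $T$. ∎

The next lemma says that on the star there are no further linear relations among these probabilities, even approximate ones. This is where the freedom in $\pi$ is needed. If $\pi$ is uniform, the marks affect $X$ only by a constant factor.

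**Lemma 5** *For all real numbers $(\alpha_G)_{G\in\mathcal H}$,*
$$\max_G|\alpha_G|\le(J/\eta)^{CJ}S,\qquad\text{where }\ S=\sup_{\theta\in\mathcal R_b}\Big|\sum_G\alpha_GX(G;\theta)\Big|.$$

**Proof.** *Step 1: extension to complex parameters.* On the affine space of pairs $(\pi,W)$ with $\sum_x\pi_x=1$ and $W$ symmetric, define
$$p(\pi,W)=\mathbf 1\mathbf 1^{\mathsf T}+(I-\mathbf 1\pi^{\mathsf T})W(I-\pi\mathbf 1^{\mathsf T}),\qquad\Phi(\pi,W)=\sum_G\alpha_GX\big(G;\pi,p(\pi,W)\big).$$
Then $p$ is symmetric, $p\pi=\mathbf 1$, and $\Phi$ is a polynomial of degree at most $5N$. If $W\pi=0$, then $p=\mathbf 1\mathbf 1^{\mathsf T}+W$.

Let $(Q^\circ,\pi^\circ)$ be the Jukes–Cantor chain on $[b]$, and put $M^\circ=e^{\tau Q^\circ}$ and $W^\circ=bM^\circ-\mathbf 1\mathbf 1^{\mathsf T}$. The matrix $M^\circ$ is symmetric, with eigenvalues in $[e^{-2\tau},1]$. Let $(\pi,W)$ be real and entrywise within $\varepsilon=\eta b^{-C_1}$ of $(\pi^\circ,W^\circ)$, where $C_1$ is a large constant. Then $M=p(\pi,W)\operatorname{diag}(\pi)$ is within $b^C\varepsilon$ of $M^\circ$ in operator norm. Hence the series
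$$Q=-\frac1\tau\sum_{i\ge1}\frac{(I-M)^i}i$$
converges, satisfies $e^{\tau Q}=M$, and lies within $b^C\varepsilon$ of $Q^\circ$. Here $C$ does not depend on $C_1$.

Since $M\mathbf 1=\mathbf 1$ and $\operatorname{diag}(\pi)M$ is symmetric, we have $Q\mathbf 1=0$, and $\operatorname{diag}(\pi)Q$ is symmetric. For $C_1$ large, the off-diagonal entries of $Q$ are positive and $(Q,\pi)\in\mathcal R_b$. So $|\Phi|\le S$ on this real ball of radius $\varepsilon$.

We use Bernstein's inequality [4, Chapter 4]: a polynomial of degree at most $n$ that is bounded in modulus by 1 on $[-1,1]$ is bounded by $(2|z|+1)^n$ at each $z\in\mathbb C$. Apply it first along real lines through $(\pi^\circ,W^\circ)$. This bounds $\Phi$ at all real points with entries at most $16N$ in modulus. Then, for a complex point $\zeta$, apply it to $s\mapsto\Phi(\operatorname{Re}\zeta+s\operatorname{Im}\zeta)$ at $s=\sqrt{-1}$. We obtain
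$$|\Phi(\pi,W)|\le(J/\eta)^{CJ}S\tag{4}$$
at every complex point of the affine space whose entries have modulus at most $8N$.

*Step 2: points that separate the graphs.* Take complex numbers $\mu_v$, $a_v$ and $\omega_{vw}=\omega_{wv}$ of modulus 1, for $v,w\in[N]$ with $v\ne w$, and put $\omega_{vv}=0$. Divide $[b]$ into $2N+1$ classes of $N$ states each. There are two classes $v^+,v^-$ for each $v\in[N]$, and one further class $o$. Assign to each class three numbers:

| class | mass | size | multiplier |
|---|---|---|---|
| $v^+$ | $\mu_v$ | $a_v$ | $2$ |
| $v^-$ | $2\mu_v$ | $0$ | $-1$ |
| $o$ | $1-3\sum_v\mu_v$ | $0$ | $0$ |

Choose the $N$ values of $\pi$ on each class so that
$$\sum_{x\in\text{class}}\pi_x^{1+h}=\text{mass}\cdot\text{size}^{\,h}\qquad(0\le h<N),$$
with $0^0=1$. This is possible because the first $N$ power sums of $N$ complex numbers may be prescribed freely. These sums have modulus at most $R=3N+1$. By Newton's identities and induction, the $l$th elementary symmetric function of the values has modulus at most $R^l$. Hence $|\pi_x|\le2R\le8N$.

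For $x\in v^\pm$ and $y\in w^\pm$, let $W_{xy}$ be $\omega_{vw}$ times the multipliers of the two classes. Let $W$ vanish in the rows and columns of $o$. Then $\sum_x\pi_x=1$ and $W\pi=0$, and (4) applies.

For $F\subseteq E(G)$, let $G_F$ be obtained from $G$ by keeping only the edges in $F$ and deleting unmarked isolated vertices. Expanding the product over the edges gives
$$X(G;\pi,\mathbf 1\mathbf 1^{\mathsf T}+W)=\sum_{F\subseteq E(G)}X(G_F;\pi,W).$$
For $H=G_F$, the class $o$ contributes nothing to $X(H;\pi,W)$. Summing within the other classes yields
$$X(H;\pi,W)=\sum_{\varphi:V(H)\to[N]}\ \prod_v\kappa_v\,\mu_{\varphi(v)}\,a_{\varphi(v)}^{h_v}\prod_{vw\in E(H)}\omega_{\varphi(v)\varphi(w)},\tag{5}$$
where $\kappa_v=2^{\deg v}$ if $v$ is marked and $\kappa_v=2^{\deg v}+2(-1)^{\deg v}$ otherwise. Thus $\kappa_v=0$ at an unmarked vertex of degree 1, and $\kappa_v$ is a positive integer at every other vertex. Only graphs in $\mathcal H$ survive, and
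$$\Phi(\pi,W)=\sum_{H\in\mathcal H}\beta_HX(H;\pi,W),\qquad\beta_H=\sum_G\alpha_G\,\#\{F:G_F\cong H\}.$$

By (5), this is a polynomial in the variables $\mu,a,\omega$. Given $H\in\mathcal H$, label its vertices by distinct elements of $[N]$, and consider the monomial
$$\prod_{v\in V(H)}\mu_va_v^{h_v}\prod_{vw\in E(H)}\omega_{vw}.$$
A graph $H'$ and a map $\varphi$ produce this monomial in (5) exactly when $\varphi$ is an isomorphism from $H'$ onto $H$. Its coefficient in $\Phi$ is therefore a positive integer multiple of $\beta_H$. A coefficient of a polynomial is bounded by its maximum modulus on the unit torus, so (4) gives
$$|\beta_H|\le(J/\eta)^{CJ}S.$$

*Step 3: recovery of the $\alpha_G$.* In the vector space with basis $\mathcal H$, define, for any subgraph $H$ of a member of $\mathcal H$,
$$[H]=\sum_{F\subseteq E(H)}(-1)^{|E(H)\setminus F|}\operatorname{core}(H_F).$$
Inclusion–exclusion gives $G=\sum_{F\subseteq E(G)}[G_F]$ for $G\in\mathcal H$. If $H$ has an unmarked vertex of degree 1, then including or omitting the edge at that vertex does not change $\operatorname{core}(H_F)$, and so $[H]=0$. Consequently
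$$\sum_{G\in\mathcal H}\alpha_G\,G=\sum_{H\in\mathcal H}\beta_H[H].$$
It follows that $\max_G|\alpha_G|\le2^N|\mathcal H|\max_H|\beta_H|$, which proves the lemma. ∎

### 4.3 An almost linear lower bound

**Lemma 6** *There is a constant $C_0$ such that, if $f\le(\eta/J)^{C_0J}$, then $\Pi_J(T_1,w_1)=\Pi_J(T_2,w_2)$ for some finitely supported probability measures $w_1,w_2$ on $\mathcal R_b$.*

**Proof.** Let $\mathcal G\subset\mathcal H$ be the set of nonempty graphs of the form $G(\mathcal P)$. The empty graph arises only from the partition into singletons, for which $Y_T=1$. By Lemma 4, the remaining probabilities $Y_T(\mathcal P;\theta)$ define a vector $y_T(\theta)\in\mathbb R^{\mathcal G}$, for $T=T_0,T_1,T_2$. By (1), each coordinate of $y_T(\theta)-y_{T_0}(\theta)$ has modulus at most $2Jf$.

Let $\mathcal K$ be the closed convex hull of $y_{T_0}(\mathcal R_b)$. Take $\alpha\in\mathbb R^{\mathcal G}$ with $\max_G|\alpha_G|=1$. Apply Lemma 5 with these coefficients, giving the empty graph the coefficient $-\min_{y\in\mathcal K}\langle\alpha,y\rangle$ and all other graphs the coefficient 0. It shows that $\langle\alpha,\cdot\rangle$ maps $\mathcal K$ onto an interval of length at least $(\eta/J)^{CJ}$. In particular, $\mathcal K$ has nonempty interior.

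Let $z$ be the centroid of $\mathcal K$. By a classical theorem of Minkowski and Radon (see [3]), the distance from the centroid of a convex body in $\mathbb R^n$ to a supporting hyperplane is at least $1/(n+1)$ times the width of the body in the normal direction. Hence, for $i=1,2$,
$$\sup_{\theta\in\mathcal R_b}\langle\alpha,y_{T_i}(\theta)\rangle\ \ge\ \langle\alpha,z\rangle+\frac{(\eta/J)^{CJ}}{|\mathcal G|+1}-2Jf|\mathcal G|\ >\ \langle\alpha,z\rangle,$$
provided that $C_0$ is large. This holds for every $\alpha$, so by the separation theorem $z$ lies in the convex hull of $y_{T_i}(\mathcal R_b)$. We obtain finitely supported measures $w_1,w_2$ under which $Y_{T_1}(\mathcal P;\theta)$ and $Y_{T_2}(\mathcal P;\theta)$ have the same mean, for every $\mathcal P$.

By Möbius inversion on the lattice of partitions, the exact pattern of equalities among the $4J$ entries has the same law in both cases. Finally, average each $w_i$ over all permutations of $[b]$. This preserves $\mathcal R_b$ and the law of the equality pattern, and it makes arrays with the same equality pattern equally likely. The two laws of the $J$ sites are now identical. ∎

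**Theorem 3** *Assume that $t_1,\dots,t_4$ are distinct and have rational ratios. There are $c,C>0$ such that, for all integers $r,J\ge2$ with $f\le(\eta/J)^{CJ}$,*
$$K(\mathcal R_r,f)\ge c\,J^{-2}\,r^{1-1/J}.$$

**Proof.** Put $k=K(\mathcal R_r,f)\ge1$. Since $b\le CJ^2$, the claim is trivial if $r<2b$. Otherwise write $r=nb+b'$ with $b\le b'<2b$, and apply Lemma 2 to the measures of Lemma 6. We have $D_j=0$ for $j\le J$, and always $D_j,D'\le2$. Also $\mathbb P[\mathrm{Bin}(k,b/r)>J]\le(kb/r)^{J+1}$. Thus (3) gives
$$\frac{2r}b\Big(\frac{kb}r\Big)^{J+1}+\frac{4kb}r\ge\frac19.$$
Write $k=\delta\,(r/b)^{1-1/(J+1)}$. If $\delta\le1$, the left side is at most $6\delta$. So $\delta\ge1/54$, and the theorem follows. ∎

**Corollary 4** *Assume that $t_1,\dots,t_4$ are distinct and have rational ratios, and put $\ell=\log(1/f)$. There are $c,C,f_0>0$, depending only on these lengths and on $\eta$, such that for all $r\ge2$ and $0<f\le f_0$,*
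$$c\Big(f^{-2}+\ell^{-2}\,r^{\,1-C(\log\ell)/\ell}\Big)\le K(\mathcal R_r,f)\le C\Big(f^{-2}+\ell\,r^{\,1-c/\ell}\Big).$$

**Proof.** Use Theorem 2 with $J=\lceil C\ell\rceil$, for which $f^{-2/J}$ is bounded, and Theorem 3 with $J=\lfloor c\ell/\log\ell\rfloor$. The term $f^{-2}$ on the left comes from Theorem 1, since $\mathcal S_r\subset\mathcal R_r$. ∎

**Remarks.**

1. Fix a small $f$. By Lemma 1, the separation $d_0$ in [13, Theorem 4] is bounded below independently of $r$, and $|A|=3$. Nevertheless, for distinct $t_i$ the required number of sites tends to infinity with $r$. So even in the reversible model proposed there, no replacement for MLE has a guarantee depending only on $|A|$, $d_0$ and the error probability. The lower bounds also hold for any model that contains ours, such as the general Markov model.

2. If $f\le r^{-\epsilon}$ for a fixed $\epsilon>0$, then $r^{(\log\ell)/\ell}\le\ell^{1/\epsilon}$. Under its hypotheses, Corollary 4 then shows that $K(\mathcal R_r,f)$ equals $r+f^{-2}$ up to a power of $\ell$. For example, let $f=r^{-1/4}$. A known chain needs $O(r^{1/2})$ sites, an unknown chain in $\mathcal S_r$ needs $\Theta(r^{3/4})$, and an unknown chain in $\mathcal R_r$ needs $r^{1+o(1)}$.

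3. The constants in Theorems 2 and 3 do not depend on $\eta$. Suppose that $\eta\le1/\ell$ and that $\ell/\log(1/\eta)$ exceeds a suitable constant. For the edge lengths of Theorem 3, both theorems then apply with $J$ of order $\ell/\log(1/\eta)$. In this range the exponent of $r$, as $r\to\infty$, is $1-\Theta\big(\log(1/\eta)/\log(1/f)\big)$, with no further gap. For fixed $\eta$, we do not know whether the factor $\log\ell$ in Corollary 4 can be removed.

4. Suppose that the leaf edge lengths are themselves unknown and range over a nonempty bounded open set. This set contains a point with distinct rational coordinates, so both lower bounds apply. Both upper bounds apply as well, because their proofs use only an upper bound on $L$.

5. The chains used in our lower bounds are close to reducible. We have not determined whether fewer sites suffice when the spectral gap of $Q$ is bounded away from zero.
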